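# Trained versus Fixed Encoders in Conformal Prediction for Time Series with a Contractive Recurrent State

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods for time series often perform better when their sequence encoder is trained on the series, but existing coverage guarantees do not explain why. We quantify the gain when the conditional residual quantiles are Lipschitz functions of an unknown finite-dimensional recurrent state. The state contracts at rate $L<1$ and is driven by $d$-dimensional inputs, and the residuals have conditional densities bounded above and below on a bounded interval. We measure the time-averaged error in the two tail probabilities of the interval, conditional on the entire past, without assuming stationarity or mixing.

Let $r(T)=\exp\{-\sqrt{2\log(1/L)\log(T)/d}\}$. For weighted-quantile methods whose fixed encoder reads at most polylogarithmically many residuals, the minimax error is $r(T)$ up to logarithmic factors. An encoder trained in polynomial time attains $r(T^2)$ up to a logarithmic factor, so training squares the effective sample size. No polynomial-time method raises the exponent 2 unless noisy XOR of logarithmic arity can be learned below its conjectured threshold. If finitely many quantiles also determine the state in a Lipschitz manner, a linear-time method attains a polynomial rate, while the same fixed encoders remain slower than every power of $T$.

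## 1 Introduction

Conformal methods for time series turn a point forecast into an interval by estimating quantiles of the next residual. Many of them first compress the history with a sequence encoder. The encoder may be fixed in advance, as with a lag window or a random reservoir, or it may be trained on the series.

Lee, Lee and Xie [1] study trained deep encoders and find that they give the best intervals overall. Their theory does not account for this advantage. The guarantee for their localized method, DSCP-Local, treats the encoder as fixed, and its context-conditional version assumes that the representation is sufficient for the residual. The guarantees for their other methods assume that training nearly reaches a global optimum. None gives a rate.

Suppose, then, that a small recurrent encoder is sufficient but unknown. How much is gained by training, and how much of that gain is available to an efficient algorithm?

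We answer these questions for contractive Lipschitz recurrences with bounded residual densities (Assumptions 1 and 2), under the tail error (1). With $r(T)$ as above, our contributions are as follows.

- **Fixed encoders.** Weighted-quantile methods with a fixed encoder and a polylogarithmic residual window have minimax error $r(T)$ up to logarithms. This holds for encoders of any size, even when a one-dimensional state is sufficient (Theorem 3.1).
- **Efficient training.** An explicit polynomial-time method attains $r(T^2)$ up to a logarithmic factor (Theorem 3.2).
- **The limit of efficient training.** A polynomial-time method with error $r(T^{2+\delta})$ would learn noisy XOR below its conjectured threshold. An unconditional bound at $r(T^2)$ holds for the quantile error of low-degree procedures (Theorem 3.3).
- **Removing the limit.** If the trained quantiles identify the state (Assumption 3), a linear-time method attains a polynomial rate. The fixed encoders above still do not (Theorem 3.5).

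### 1.1 Related Works

**Conformal prediction with weights and encoders.** Calibration residuals have been weighted by fixed schedules [2], kernels [3, 4], reservoir states [5] and trained representations [1, 6]. To our knowledge, no earlier result gives a rate separation between fixed and trained encoders for conditional coverage in time series.

**Rates for recurrent models.** Polynomial rates for nonparametric recursions are known for global empirical risk minimizers [7, 8], and [9] gives rates for learned predictive states. Proposition 3.4 is a routine result of this kind, included as a benchmark. The form of $r(T)$ is familiar from the entropy of fading-memory systems [10] and from functional regression [11], where no small state exists. Theorem 3.1 shows that fixed encoders do no better when one does.

**Feature learning and computational barriers.** Separations between neural networks and linear methods appear in [12, 13], and parity has long been used to show that automata are hard to learn [14]. The closest work is by Sharan, Kakade, Liang and Valiant [15]. Under a planted constraint satisfaction hypothesis, they show that efficient prediction of hidden Markov models needs as many samples as a window model, up to a constant factor in the exponent. That precision does not distinguish $T$ from $T^2$. For contractive recurrences we determine the constant for fixed encoders and, conditionally, for efficient training, and the two differ.

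**Techniques.** Flattening a tensor to reach a square-root threshold is standard [16, 17]. Our update is matrix exponentiated gradient [18], applied to matrix prediction as in [19], with a second-order correction as in [20]. Feeding fitted states back as regressors goes back to [21]; see also [22]. Lemma A.4 is a pairwise-independent variant of the noise stability of threshold functions [23]. The lower bound in Theorem 3.5 uses the parity argument of [24].

### 1.2 Problem Setup

Let $\mathcal F_t$ contain all information up to time $t$. We observe adapted inputs $V_t\in[0,1]^d$ and residuals $\varepsilon_{t+1}=Y_{t+1}-\widehat Y_{t+1}$ of a one-step point predictor. The inputs are otherwise arbitrary and may depend on earlier residuals. Fix a set $\mathcal T\subset(0,1)$ of $J$ quantile levels containing $\alpha_l$ and $\alpha_h$, where $\alpha_h-\alpha_l=1-\alpha$. Vector norms are maximum norms unless stated otherwise.

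**Assumption 1 (Residual density).** Given $\mathcal F_t$, the residual $\varepsilon_{t+1}$ lies in $[0,1]$ and has a density there with values in $[1/B,B]$, where $B\ge2$.

The range $[0,1]$ is a normalization. Write $F_t$ for the conditional CDF and $q^\star_{t,\tau}$ for its $\tau$-quantile.

**Assumption 2 (Contractive state).** For some $m'\le m$ there is an adapted state $H_t\in[-1,1]^{m'}$ with
$$H_t=f(H_{t-1},V_t),\qquad q^\star_{t,\tau}=g_\tau(H_t)\quad(\tau\in\mathcal T).$$
Each $g_\tau:[-1,1]^{m'}\to[0,1]$ is 1-Lipschitz. The map $f$ takes values in $[-1,1]^{m'}$ and, for a fixed $L\in(0,1)$,
$$\|f(h,v)-f(h',v')\|\le L\|h-h'\|+\|v-v'\|.$$

The state and the maps $f,g_\tau$ are unknown. Let $\mathcal P$ be the class of processes satisfying Assumptions 1 and 2. Let $\mathcal P_{\rm id}\subset\mathcal P$ consist of those that also satisfy the following.

**Assumption 3 (Identification).** For all $h,h'$, we have $\|h-h'\|\le\Gamma\max_{\tau\in\mathcal T}|g_\tau(h)-g_\tau(h')|$.

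A procedure computes $\widehat q_{t,\tau}$ from $V_1,\dots,V_t$, the residuals $\varepsilon_2,\dots,\varepsilon_t$ and an independent random seed included in $\mathcal F_0$. It reports $\widehat C_t=[\widehat Y_{t+1}+\widehat q_{t,\alpha_l},\ \widehat Y_{t+1}+\widehat q_{t,\alpha_h}]$. Our criterion is
$$\operatorname{Err}_T=\frac1T\sum_{t=1}^T\sum_{\tau\in\{\alpha_l,\alpha_h\}}\mathbb E\,\big|F_t(\widehat q_{t,\tau})-\tau\big|.\tag{1}$$
It bounds the time average of $\mathbb E|\mathbb P(Y_{t+1}\in\widehat C_t\mid\mathcal F_t)-(1-\alpha)|$. Our lower bounds concern (1), in which errors in the two tails cannot cancel. We also use
$$\operatorname{RMS}_T^2=\frac1T\sum_{t=1}^T\sum_{\tau\in\{\alpha_l,\alpha_h\}}\mathbb E(\widehat q_{t,\tau}-q^\star_{t,\tau})^2,$$
which satisfies $\operatorname{Err}_T\le\sqrt2B\operatorname{RMS}_T$. Finally, set
$$\lambda=\log(1/L),\qquad \nu(x)=\sqrt{\frac{2\log x}{\lambda d}},\qquad r(x)=L^{\nu(x)}.$$

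Procedures may use $T$ and the class parameters $m,d,L,B,\mathcal T,\Gamma$. The constants $c,C>0$ depend only on these class parameters, and all results hold for sufficiently large $T$. Running time counts arithmetic operations.

## 2 Methods

We compare three ways of using an encoder. The first keeps it fixed, and the other two train it online with the quantile loss $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$.

### 2.1 Localized Conformal Prediction using a Fixed Encoder

A *fixed-encoder method with residual window $w$* outputs the weighted quantile
$$\widehat q_{t,\tau}=\inf\Big\{u\in[0,1]:\ \sum_{i<t}K_{t,i}\big(\mathbf 1\{\varepsilon_{i+1}\le u\}-\tau\big)\ge0\Big\}.\tag{2}$$
Here $K_{t,i}\ge0$ is any measurable function of the seed, of all inputs $V_1,\dots,V_t$, and of the residuals with indices in $(i-w,i]\cup(t-w,t]$.

This includes DSCP-Local with any random or externally pretrained encoder of context length $w$, under kernel or softmax weights. Some limit on $w$ is needed, since an encoder that reads all residuals could run a training algorithm internally.

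One example is the *window code* of depth $n$. For $j=0,\dots,n-1$, divide the range of each coordinate of $V_{t-j}$ into $\lceil L^{j-n}\rceil$ equal intervals. For $t\ge n$, let $c_t$ record the intervals containing these $n$ inputs. The number of codes is
$$N_n=\prod_{i=1}^n\lceil L^{-i}\rceil^d.$$
The *window method* uses $K_{t,i}=\mathbf 1\{i\ge n,\ c_i=c_t\}$ with $n=\lfloor\nu(T)\rfloor-3$.

### 2.2 Conditional Quantile Regression using a Two-Tower Encoder

Take the deeper code with $n=\lfloor\nu(T^2)\rfloor-2m-11$. There are now far more codes than observations. Split $c_t=(a_t,b_t)$ into recent and older lags, using the fewest recent lags for which $a_t$ has at least $\sqrt{N_n}$ possible values.

Let $\mathcal A$ and $\mathcal B$ be the disjoint sets of possible values of $a_t$ and $b_t$, and let $e_a,e_b$ be the standard basis vectors indexed by them. Put
$$N'=|\mathcal A|+|\mathcal B|,\qquad\eta=\sqrt{N'/T},\qquad A_t=\tfrac12\big(e_{a_t}e_{b_t}^\top+e_{b_t}e_{a_t}^\top\big).$$
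For each level $\tau$, start from the $N'\times N'$ matrix $\Theta_n=0$ and iterate
$$p_t=\big(e^{\Theta_t}\big)_{a_tb_t},\qquad \zeta_t=\mathbf 1\{\varepsilon_{t+1}\le p_t\}-\tau,\qquad\Theta_{t+1}=\Theta_t-\eta\zeta_tA_t-\eta^2A_t^2.\tag{3}$$
The output $\widehat q_{t,\tau}$ is $p_t$ clipped to $[0,1]$, and is $0$ for $t<n$.

The prediction is the inner product of the trained embeddings $e^{\Theta_t/2}e_{a_t}$ and $e^{\Theta_t/2}e_{b_t}$. We call this the *two-tower method*.

### 2.3 Conditional Quantile Regression using Quantile Feedback

The *feedback method* uses its own output $\widehat{\mathbf q}_t=(\widehat q_{t,\tau})_{\tau\in\mathcal T}$ as a recurrent state. Let $\ell\ge1$ be the smallest integer with $16JB^2\Gamma^2L^{2\ell}\le1$, and set $p=J+\ell d$. Partition $[0,1]^p$ into $\lceil T^{1/(p+4)}\rceil^p$ equal cubes, each storing a vector in $[0,1]^J$ that is initially zero.

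For $t\le\ell$, output zero. For $t>\ell$, output the vector stored in the cube containing $(\widehat{\mathbf q}_{t-\ell},V_{t-\ell+1},\dots,V_t)$. After the $j$-th visit to a cube, update each of its coordinates by a projected subgradient step of size $j^{-1/2}$ on the corresponding quantile loss.

## 3 Theoretical Analysis

We state the results with proof sketches. Complete proofs are in Appendix A. The upper bounds need neither stationarity nor mixing. The lower bounds use stationary $\beta$-mixing processes, chosen for each $T$, with exogenous inputs and a one-dimensional state that determines the whole conditional residual distribution.

### 3.1 Minimax Error of Fixed Encoders

**Theorem 3.1 (Fixed encoders).** Under Assumptions 1 and 2, the window method satisfies
$$\sup_{\mathcal P}\operatorname{Err}_T\le C\sqrt{\log T}\;r(T).$$
Every fixed-encoder method with residual window $w\le T/2$ satisfies
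$$\sup_{\mathcal P}\operatorname{Err}_T\ge\frac{c\,r(T)}{(w+1)\log T}.$$

*Proof sketch.* The code determines the state to accuracy about $L^n$, and $N_n\approx T$ when $n\approx\nu(T)$. For the lower bound, a scalar contractive state can multiply $n$ unknown signs, one looked up from each input. The products for different input strings are pairwise independent. A weighted quantile is determined by thresholds of sums, and such thresholds barely respond to small pairwise independent perturbations.

### 3.2 Polynomial-Time Training Squares the Sample Size

**Theorem 3.2 (Two-tower method).** The two-tower method runs in time polynomial in $T$. Under Assumptions 1 and 2,
$$\sup_{\mathcal P}\big(\operatorname{Err}_T+\operatorname{RMS}_T\big)\le C\sqrt{\log T}\;r(T^2).$$

Up to logarithms, $T$ observations thus achieve the worst-case error that fixed encoders with polylogarithmic residual windows reach with $T^2$. Note that $r(T^2)=r(T)^{\sqrt2}$.

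*Proof sketch.* The older lags affect the quantile only through the state at the split. The table of quantiles indexed by $(a,b)$ is therefore close to a matrix with few distinct columns. Against such a matrix, the regret of (3) is governed by $|\mathcal A|+|\mathcal B|$ rather than $|\mathcal A||\mathcal B|$.

### 3.3 Limits of Efficient Training

In *noisy $k$-XOR*, there is a secret $x\in\{\pm1\}^M$. An equation consists of $k$ independent uniform indices and the product of the corresponding entries of $x$, flipped with probability $1/4$. Equations are independent.

Efficient algorithms are conjectured to need about $M^{k/2}$ equations; see [16, 25] for evidence at constant $k$. Part (a) below is a reduction from the case $k=\Theta(\log M)$, whose hardness is an unproved hypothesis.

Part (b) is unconditional and follows the low-degree approach of [26]. A procedure has *degree $D$* if, for each value of the inputs and the seed, every $\widehat q_{t,\tau}$ is a finite sum of bounded functions of at most $D$ residuals each.

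**Theorem 3.3 (The exponent 2).** Let $\mathcal P$ be the class given by Assumptions 1 and 2.

(a) Suppose that, for some $\delta>0$, a polynomial-time procedure has $\sup_{\mathcal P}\operatorname{Err}_T\le r(T^{2+\delta})$ for all large $T$. Then there are $\delta'>0$, $k=\Theta(\log M)$ and an algorithm using at most $M^{(1/2-\delta')k}$ noisy $k$-XOR equations and time $M^{O(k)}$. For every secret, this algorithm predicts the noiseless product on a fresh random index tuple with probability $1-o(1)$.

(b) Every procedure of degree $D$, with $1\le D\le T$, satisfies
$$\sup_{\mathcal P}\operatorname{RMS}_T\ge\frac{c\,r(T^2)}{D^{1/d}(\log T)^{3/2}}.$$

*Proof sketch.* The products computed by the state can be XOR equations, and an accurate quantile reveals their sign. For (b), when there are sufficiently more than $T^2$ input strings, the current product is independent of any $D$ earlier ones.

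We do not claim that the two-tower method itself has low degree. The next result shows that the barrier is not statistical.

**Proposition 3.4 (Unlimited computation).** Under Assumptions 1 and 2, some procedure has $\sup_{\mathcal P}\operatorname{Err}_T\le CT^{-1/(m+d+4)}$.

### 3.4 Polynomial Rates when the Quantiles Identify the State

In the processes behind Theorem 3.3, the residuals say nothing about intermediate states. Assumption 3 excludes this. It removes the computational barrier, but fixed encoders remain slow.

**Theorem 3.5 (An efficient superpolynomial separation).** The feedback method runs in time $O(T)$. Under Assumptions 1–3,
$$\sup_{\mathcal P_{\rm id}}\operatorname{Err}_T\le CT^{-1/(J+\ell d+4)}.$$
If $\Gamma\ge5/\min\{\alpha_l,1-\alpha_l\}$, every fixed-encoder method with residual window $w\le T/2$ satisfies
$$\sup_{\mathcal P_{\rm id}}\operatorname{Err}_T\ge\frac{\exp(-C\sqrt{\log T})}{w+1}.$$

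*Proof sketch.* An error in $\widehat{\mathbf q}_{t-\ell}$ has contracted by time $t$, so the total squared error is at most half of itself plus discretization and regret terms. For the lower bound, each summand in (2) misses one of the $n$ signs in the current product. The sign of such a sum cannot always equal the product.

## 4 Conclusion

For contractive recurrent states with bounded residual densities, we have quantified the worst-case value of training the encoder. Polynomial-time training squares the effective sample size, and under the noisy XOR hypothesis it can do no better. When finitely many quantiles identify the state, training at those levels gives a polynomial rate in linear time. This offers one reason to train at several quantile levels, as [1] does.

The results are asymptotic, time-averaged and worst-case. The constants and polynomial exponents are not optimized, and we report no experiments. It remains open whether the lower bounds persist for independent uniform inputs, and whether gradient training of standard architectures attains $r(T^2)$.

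## References

[1] J. Lee, J. Lee, Y. Xie. Conformal prediction for time series with deep sequence models. arXiv:2610.02357, 2026.

[2] R. F. Barber, E. Candès, A. Ramdas, R. Tibshirani. Conformal prediction beyond exchangeability. *Ann. Statist.*, 2023.

[3] L. Guan. Localized conformal prediction. *Biometrika*, 2023.

[4] J. Lee, C. Xu, Y. Xie. Kernel-based optimally weighted conformal time-series prediction. *ICLR*, 2025.

[5] R. Neglia et al. ResCP: Reservoir conformal prediction for time series forecasting. 2026.

[6] A. Auer, M. Gauch, D. Klotz, S. Hochreiter. Conformal prediction for time series with modern Hopfield networks. *NeurIPS*, 2023.

[7] M. Kohler, A. Krzyżak. On the rate of convergence of a deep recurrent neural network estimate in a regression problem with dependent data. arXiv:2011.00328.

[8] M. Wechsung, M. Neumann. Consistency of a nonparametric least squares estimator in integer-valued GARCH models. arXiv:2009.10383.

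[9] M. Wieck-Sosa, C. R. Shalizi. Generative sequence modeling for infinite memory processes via predictive states. arXiv:2609.38524.

[10] Y. Pan, C. Hutter, H. Bölcskei. Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250.

[11] A. Mas. Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.*, 2012.

[12] S. Hayakawa, T. Suzuki. On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. *Neural Networks*, 2020.

[13] A. Daniely, E. Malach. Learning parities with neural networks. *NeurIPS*, 2020.

[14] M. Kearns et al. On the learnability of discrete distributions. *STOC*, 1994.

[15] V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. *STOC*, 2018.

[16] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.*, 2018.

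[17] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[18] K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.

[19] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

[20] J. Steinhardt, P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. *ICML*, 2014.

[21] P. Bühlmann, A. McNeil. An algorithm for nonparametric GARCH modelling. *Comput. Statist. Data Anal.*, 2002.

[22] W. Sun, A. Venkatraman, B. Boots, J. A. Bagnell. Learning to filter with predictive state inference machines. *ICML*, 2016.

[23] Y. Peres. Noise stability of weighted majority. arXiv preprint, 2004.

[24] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[25] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

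[26] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[27] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1968.

[28] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[29] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Detailed Theoretical Analysis and Proofs

### A.1 Preliminaries

**Lemma A.1 (From regret to quantile error).** Let $\widehat q_t,Q_t\in[0,1]$ be $\mathcal F_t$-measurable. Suppose that, over a deterministic set of times,
$$\sum_t\{\rho_\tau(\varepsilon_{t+1}-\widehat q_t)-\rho_\tau(\varepsilon_{t+1}-Q_t)\}\le\mathcal R$$
for a constant $\mathcal R$. Under Assumption 1,
$$\sum_t\mathbb E(\widehat q_t-q^\star_{t,\tau})^2\le B^2\sum_t\mathbb E(Q_t-q^\star_{t,\tau})^2+2B\mathcal R.$$

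*Proof.* The conditional excess loss of $q\in[0,1]$ is $\int_{q^\star_{t,\tau}}^q(F_t(u)-\tau)\,du$. It lies between $(q-q^\star_{t,\tau})^2/(2B)$ and $B(q-q^\star_{t,\tau})^2/2$. Take expectations in the hypothesis. ∎

**Lemma A.2 (Window code).** Let $h(c)$ be the state reached from $0$ by running $f$ on the midpoints specified by the code $c$. Under Assumption 2, for $t\ge n$,
$$\|H_t-h(c_t)\|\le(n+1)L^n.$$
Moreover, if $1\le n\le\nu(x)-s-1$ for a fixed $s\ge0$, then $N_n\le C_s\,x\,r(x)^{sd}$.

*Proof.* The state at time $t-n$ contributes at most $L^n$ to the difference. The input at lag $j$ contributes at most $L^jL^{n-j}$. This proves the first claim.

Since $\prod_{i\ge1}(1+L^i)<\infty$,
$$N_n\le Ce^{\lambda d(n+1)^2/2}\le Ce^{\lambda d(\nu(x)-s)^2/2}=Ce^{\lambda ds^2/2}\,x\,r(x)^{sd}.\qquad∎$$

### A.2 A Family of Hard Processes

Fix integers $n\ge2$ and $w\ge0$, alphabet sizes $1\le M_i\le\lceil L^{-id}\rceil$, and *tables* $s_i:[M_i]\to\{\pm1\}$ for $i=1,\dots,n$. Put
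$$\kappa=\frac1{4n+4},\qquad\sigma_i=\kappa L^i\quad(0\le i\le n).$$

**Inputs.** The cube $[4\kappa i,4\kappa i+2\kappa]\times[0,2\kappa]^{d-1}\subset[0,1]^d$ contains a grid of spacing $2\sigma_i$ with $(\lfloor L^{-i}\rfloor+1)^d\ge M_i$ points. Choose distinct grid points $v_{i,a}$, $a\in[M_i]$.

Time is divided into independent cycles. A cycle begins with $w+1$ or $w+2$ idle steps, chosen by a fair coin, at which the input is $0$. It ends with an *episode* $v_{1,a_1},\dots,v_{n,a_n}$, whose *word* $(a_1,\dots,a_n)$ is uniform on $\prod_i[M_i]$. We use the stationary version of this process, in which the words are i.i.d. and independent of the schedule of cycles.

The last time of an episode is called *decisive*. If $n+w+2\le T$, the interval $[1,T]$ contains at least $T/\{2(n+w+2)\}$ decisive times.

**Recurrence.** Set $f(h,0)=\sigma_0$ for all $h$, and
$$f(\pm\sigma_{i-1},v_{i,a})=\pm s_i(a)\sigma_i.$$
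At step $i$ of an episode, the state is then $\sigma_i\prod_{j\le i}s_j(a_j)$. At a decisive time it equals $\chi\sigma_n$, where $\chi=\prod_{i=1}^ns_i(a_i)$ is the *sign* of the episode.

**Residuals.** Let $\psi=1$ on $[0,\frac12]$ and $\psi=-1$ on $(\frac12,1]$, and let $\Psi(u)=\min\{u,1-u\}$. Given the inputs, the residuals are independent, and $\varepsilon_{t+1}$ has density $1+\theta(H_t)\psi$. Thus $F_t(u)=u+\theta(H_t)\Psi(u)$. We use two readouts:
$$\theta_{\rm hid}(h)=\operatorname{sgn}(h)\min\{(1-L)|h|,\ L(\sigma_{n-1}-|h|)_+\},\qquad\theta_{\rm id}(h)=h/2.$$
At a decisive time $\theta(H_t)=\chi\gamma$, where $\gamma=(1-L)\sigma_n$ for $\theta_{\rm hid}$ and $\gamma=\sigma_n/2$ for $\theta_{\rm id}$. At all other times, $\theta_{\rm hid}(H_t)=0$.

**Lemma A.3.** These processes are stationary, $\beta$-mixing and in $\mathcal P$. With $\theta_{\rm id}$ and $\Gamma\ge5/\Psi(\alpha_l)$, they are in $\mathcal P_{\rm id}$.

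*Proof.* We check that $f$, where defined, is 1-Lipschitz for the metric $L|h-h'|+\|v-v'\|$.

- At the idle input, $f$ is constant.
- At the same input $v_{i,a}$, the two values differ by $2\sigma_i=L\cdot2\sigma_{i-1}$.
- Distinct inputs of step $i$ are at least $2\sigma_i$ apart, and the values differ by at most $2\sigma_i$.
- Inputs of different steps, including the idle input, are at least $2\kappa$ apart, and $|f|\le\kappa$.

McShane's extension theorem, followed by clipping to $[-1,1]$, extends $f$ to the whole domain.

Both readouts are 1-Lipschitz and bounded by $1/2$, so the densities lie in $[\frac12,\frac32]$. Let $q,q'$ be the $\tau$-quantiles for readout values $\theta,\theta'$. Evaluating both CDFs at $q$ gives
$$\tfrac12|q-q'|\le|\theta-\theta'|\,\Psi(q)\le\tfrac32|q-q'|,\qquad\tfrac23\Psi(\tau)\le\Psi(q)\le\tfrac12.$$
Hence $g_\tau$ is 1-Lipschitz. For $\theta_{\rm id}$ we also get $|h-h'|\le9|q-q'|/(2\Psi(\tau))$, which gives Assumption 3 with $\tau=\alpha_l$.

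Finally, the word, length and position of the current cycle form a finite irreducible aperiodic Markov chain. The observations are conditionally independent emissions of this chain, so they are $\beta$-mixing. ∎

At a decisive time, put $\widehat\chi=+1$ if $\widehat q_{t,\alpha_l}\le\alpha_l$, and $\widehat\chi=-1$ otherwise. Since $F_t(\alpha_l)=\alpha_l+\chi\gamma\Psi(\alpha_l)$ and $F_t$ is monotone,
$$|F_t(\widehat q_{t,\alpha_l})-\alpha_l|\ge\gamma\,\Psi(\alpha_l)\,\mathbf 1\{\widehat\chi\ne\chi\}.\tag{4}$$
For a fixed-encoder method, (2) shows that $\widehat\chi=+1$ exactly when $S\ge0$, where
$$S=\sum_{i<t}K_{t,i}\big(\mathbf 1\{\varepsilon_{i+1}\le\alpha_l\}-\alpha_l\big).\tag{5}$$

We realize a residual with density $1+\theta\psi$ as
$$\xi=(1-I)\,\xi^0+I\,\xi',\qquad\xi'=\tfrac12\big(\xi^1+\mathbf 1\{\theta<0\}\big).\tag{6}$$
Here $I\sim\operatorname{Bernoulli}(|\theta|)$ and $\xi^0,\xi^1\sim\operatorname{Uniform}[0,1]$ are independent of each other and across residuals. The value $|\theta(H_t)|$ depends only on the schedule, so these auxiliary variables can be taken independent of the tables.

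Except in Theorem 3.3(a), we take $M_i=\lceil L^{-id}\rceil$ and draw all table entries as independent fair signs. The number of words is then at least $e^{\lambda dn(n+1)/2}$. A lower bound on the average over tables is a lower bound on the supremum.

### A.3 Fixed Encoders

We use Esseen's inequality [27]. If $G_e$ are finitely many independent real random variables and $G_e'$ are independent copies, then for every $y>0$,
$$\sup_x\mathbb P\Big(x\le\sum_eG_e\le x+y\Big)\le A\Big(\sum_e\mathbb E\min\{1,(G_e-G_e')^2/y^2\}\Big)^{-1/2},\tag{7}$$
where $A$ is an absolute constant.

**Lemma A.4 (Stability of thresholds).** Let $(\chi_e)$ be finitely many fair signs, divided into groups of size at most $\mu$, such that any two signs in different groups are independent. Generate $\xi_e$ by (6) with $\theta=\gamma\chi_e$. For measurable real functions $\phi_e$ and a constant $b$, put
$$S=b+\sum_e\phi_e(\xi_e),\qquad S^0=b+\sum_e\phi_e(\xi^0_e).$$
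Then
$$\mathbb P\big(\mathbf 1\{S\ge0\}\ne\mathbf 1\{S^0\ge0\}\big)\le(2A+1)(\mu\gamma)^{1/3}.$$

*Proof.* Let $\Delta_e=\phi_e(\xi'_e)-\phi_e(\xi^0_e)$, so that $S-S^0=\sum_eI_e\Delta_e$. Because $\chi_e$ is fair, $\xi'_e$ is uniform and independent of $\xi^0_e$. Thus $\Delta_e$ is the symmetrization of $\phi_e(\xi_e^0)$. Set
$$\Lambda(y)=\sum_e\mathbb E\min\{1,\Delta_e^2/y^2\},\qquad\Lambda_0=(\mu\gamma)^{-2/3}.$$

If $\sum_e\mathbb P(\Delta_e\ne0)\le\Lambda_0$, then $\mathbb P(S\ne S^0)\le\gamma\Lambda_0\le(\mu\gamma)^{1/3}$, which suffices.

Otherwise, continuity gives $y>0$ with $\Lambda(y)=\Lambda_0$. The variables $I_e\Delta_e\mathbf 1\{|\Delta_e|\le y\}$ are centered by symmetry, and they are uncorrelated across groups. By Cauchy–Schwarz within groups, their sum has variance at most $\mu\gamma\sum_e\mathbb E[\Delta_e^2;|\Delta_e|\le y]$. A union bound and Chebyshev's inequality give
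$$\mathbb P(|S-S^0|>y)\le\gamma\sum_e\mathbb P(|\Delta_e|>y)+\frac{\mu\gamma}{y^2}\sum_e\mathbb E[\Delta_e^2;|\Delta_e|\le y]\le\mu\gamma\Lambda_0.$$
By (7), $\mathbb P(|S^0|\le y)\le2A\Lambda_0^{-1/2}$. The two indicators can differ only if $|S-S^0|>y$ or $|S^0|\le y$. ∎

**Proof of Theorem 3.1, lower bound.** Use $\theta_{\rm hid}$ and $n=\lceil\nu(T)\rceil$. There are at least $T$ words, and at most $T$ episodes end in $[1,T]$. With $\mu=\lceil\log T\rceil$, the probability that some word occurs $\mu$ times among these episodes is at most $T/\mu!=o(1)$.

Condition on an input sequence for which this does not happen. Condition also on the seed and on all residuals that follow non-decisive times. None of these depends on the tables.

Fix a decisive time $t$. Let $\xi_e$ be the residual following the decisive time of an earlier episode $e$, and let $\chi_e$ be the sign of that episode. Decisive times are at least $n+w+1$ apart. Hence the window $(t-w,t]$ contains no $\xi_e$, and each summand of (5) depends on at most one $\xi_e$. Therefore $S=b+\sum_e\phi_e(\xi_e)$ for some fixed $b$ and $\phi_e$.

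The signs of two distinct words are independent, so Lemma A.4 applies with episodes grouped by word. The sum $S^0$ is independent of the tables, and the current sign $\chi$ is fair. Since $\mu\gamma\to0$,
$$\mathbb P(\widehat\chi\ne\chi)\ge\tfrac12-(2A+1)(\mu\gamma)^{1/3}\ge\tfrac14.$$
Summing (4) over decisive times shows that the average of $\operatorname{Err}_T$ over tables is at least
$$\frac{c\gamma}{n+w+2}\ge\frac{c\,r(T)}{(w+1)\log T}.\qquad∎$$

**Proof of Theorem 3.1, upper bound.** Fix $\tau$. Write $q_c=g_\tau(h(c))$ and $\Delta=(n+1)L^n$. Lemma A.2 with $s=2$ gives
$$|q^\star_{t,\tau}-q_{c_t}|\le\Delta\le C\sqrt{\log T}\,r(T),\qquad N_n\le CTr(T)^2\le T.$$

Each $U_{i+1}=F_i(\varepsilon_{i+1})$ is uniform and independent of $\mathcal F_i$. Visits to a code are stopping times. Hence, for each code, the variables $U_{i+1}$ following its successive visits are i.i.d. uniform, once extended by independent uniforms if the visits end.

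Let $\widehat U_{c,j}$ be the $\lceil j\tau\rceil$-th smallest of the first $j$ of these variables for code $c$. Hoeffding's inequality and a union bound show that, with probability at least $1-2T^{-2}$,
$$|\widehat U_{c,j}-\tau|\le\sqrt{2\log T/j}\qquad\text{for all }c\text{ and all }j\le T.$$

Suppose that $c=c_t$ has been visited $j\ge1$ times before $t$. At each such visit $i$, the map $F_i^{-1}$ is increasing and $B$-Lipschitz, and $|F_i^{-1}(\tau)-q_c|\le\Delta$. Comparing order statistics gives
$$|\widehat q_{t,\tau}-q_c|\le\Delta+B|\widehat U_{c,j}-\tau|.$$
The sum of $j^{-1/2}$ over all such times is at most $2\sqrt{N_nT}$. At most $N_n+n$ other times remain. Therefore
$$\operatorname{Err}_T\le C\Big(\Delta+\sqrt{\frac{N_n\log T}T}+\frac{N_n+n}T\Big)\le C\sqrt{\log T}\,r(T).\qquad∎$$

### A.4 The Two-Tower Method

**Proof of Theorem 3.2.** Write $\varrho=r(T^2)$ and fix $\tau$. By the choice of $n$, we have $\varrho\le L^n\le C\varrho$.

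*Step 1: size.* Lemma A.2 with $x=T^2$ and $s=2m+10$ gives $\sqrt{N_n}\le CT\varrho^{(m+5)d}$. A single lag has at most $(2/\varrho)^d$ codes. Hence $|\mathcal A|\le(2/\varrho)^d\sqrt{N_n}$ and $|\mathcal B|\le\sqrt{N_n}$, so
$$N'\le CT\varrho^{m+4}.\tag{8}$$
In particular, $N'\le T$ and $\eta\le1$.

*Step 2: comparator.* Let $\mathcal H$ be an $L^n$-net of the state space with $R\le C\varrho^{-m}$ points. For $b\in\mathcal B$, run $f$ from $0$ through the midpoints of $b$, and round the result to $y(b)\in\mathcal H$. For $a\in\mathcal A$ and $y\in\mathcal H$, run $f$ from $y$ through the midpoints of $a$, and apply $g_\tau$ to obtain $G(a,y)\in[0,1]$.

Set $Q_t=G(a_t,y(b_t))$. Rounding adds at most $L^n$ to the error in Lemma A.2, so
$$|Q_t-q^\star_{t,\tau}|\le(n+2)L^n\le C\sqrt{\log T}\,\varrho.\tag{9}$$

Let $U$ be the Gram matrix of the vectors $R^{-1/4}(G(a,y))_{y\in\mathcal H}$ for $a\in\mathcal A$ and $R^{1/4}e_{y(b)}$ for $b\in\mathcal B$. Then $U\succeq0$ and its diagonal entries are at most $\sqrt R$. Moreover,
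$$\operatorname{tr}(UA_t)=Q_t,\qquad\operatorname{tr}(UA_t^2)=\tfrac14(U_{a_ta_t}+U_{b_tb_t})\le\sqrt R.$$

*Step 3: regret.* We have $e^{-z-z^2}\le1-z$ for $|z|\le\frac12$. The eigenvalues of $A_t$ lie in $\{0,\pm\frac12\}$ and $|\zeta_t|\le1$. Therefore
$$\exp(-\eta\zeta_tA_t-\eta^2A_t^2)\preceq \mathrm{Id}-\eta\zeta_tA_t.$$
The Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, now gives $\operatorname{tr}e^{\Theta_{t+1}}\le\operatorname{tr}e^{\Theta_t}-\eta\zeta_tp_t$. Summing over $n\le t\le T$,
$$\operatorname{tr}e^{\Theta_{T+1}}\le N'-\eta\sum_t\zeta_tp_t.$$

Klein's inequality states that $\operatorname{tr}(U\Theta)\le\operatorname{tr}e^\Theta+\operatorname{tr}(U\log U-U)$ for symmetric $\Theta$ and $U\succeq0$. Apply it to $\Theta_{T+1}$ and use $\operatorname{tr}U\le N'\sqrt R$. This yields
$$\eta\sum_t\zeta_t(p_t-Q_t)\le N'+N'\sqrt R\log(N'\sqrt R)+\eta^2T\sqrt R.$$
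By the choice of $\eta$ and (8),
$$\sum_t\zeta_t(p_t-Q_t)\le C\sqrt{RN'T}\log T\le CT\varrho^2\log T.\tag{10}$$

*Step 4: error.* The number $\zeta_t$ is a subgradient of $q\mapsto\rho_\tau(\varepsilon_{t+1}-q)$ at $p_t$, and clipping to $[0,1]$ does not increase this loss. So (10) bounds the regret in Lemma A.1. Together with (9), and with $n/T\le\varrho^2$ for the initial steps, this gives $\operatorname{RMS}_T^2\le C\varrho^2\log T$.

*Step 5: running time.* Inequality (10) holds for any sequence with $|\zeta_t|\le1$. If the output and $\zeta_t$ are computed from an approximation of $p_t$ within $1/T$, the regret bound therefore grows by at most one. The matrix $\Theta_t$ has dimension and operator norm at most $T$, so $O(T)$ terms of the exponential series achieve this accuracy. ∎

### A.5 Limits of Efficient Training

**Proof of Theorem 3.3(a).** Choose a constant $K$ with $(2+\delta/2)\{1-2/(K\lambda d)\}>2$. Given $M$, set
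$$n=\lceil K\log M\rceil,\qquad\Omega=\frac{\lambda dn^2}2,\qquad T=\big\lceil e^{\Omega/(2+\delta/2)}\big\rceil,$$
$$k_i=\Big\lfloor\frac{\lambda di}{\log M}\Big\rfloor,\qquad k=\sum_{i=1}^nk_i.$$
Then $k\log M\ge\Omega-n\log M\ge\Omega\{1-2/(K\lambda d)\}$. It follows that $k=\Theta(\log M)$, and that $T\le M^{(1/2-\delta')k}$ for some $\delta'>0$ and all large $M$.

Use the family of Section A.2 with $w=0$, readout $\theta_{\rm hid}$ and $M_i=M^{k_i}\le L^{-id}$. Identify $[M_i]$ with $[M]^{k_i}$, and let $s_i$ multiply the corresponding $k_i$ entries of the secret. A word is then a uniform $k$-tuple of indices, and its sign is the noiseless product.

This process can be simulated without the secret. Draw the schedule, and use one equation for each episode. After a non-decisive time, draw a uniform residual. After a decisive time with noisy label $y$, draw a residual from the density $1+2\gamma y\psi$. Given the word, $y$ has mean $\chi/2$, so this residual has the required density $1+\gamma\chi\psi$.

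Choose a decisive time in $[1,T]$ uniformly at random, and use the fresh tuple as the word of that episode. Run the procedure up to that time and output $\widehat\chi$. The label of the fresh tuple is not needed. By (4), the failure probability is at most
$$\frac{2(n+2)\operatorname{Err}_T}{\gamma\Psi(\alpha_l)}\le Cn^2L^{-n}r(T^{2+\delta})\le Cn^2L^{-n}L^{n\sqrt{(2+\delta)/(2+\delta/2)}}=o(1).$$
The algorithm uses at most $T$ equations and time polynomial in $T$. ∎

**Proof of Theorem 3.3(b).** Use $w=0$, readout $\theta_{\rm hid}$ and
$$n=\lceil\nu(T^2)\rceil+i_0,\qquad i_0=\Big\lceil\frac{\log(D+1)}{\lambda d}\Big\rceil.$$
For $i>i_0$ we have $M_i/(D+1)\ge e^{\lambda d(i-i_0)}$. Therefore
$$\Pi:=\prod_{i=1}^n\max\Big\{1,\frac{M_i}{D+1}\Big\}\ge2T^2.$$

Fix the schedule and a decisive time $t\le T$. Call a set of $z-1\le D$ earlier episodes a *cover* if, in these episodes together with the current one, every letter occurs an even number of times at every position. This forces $z$ to be even.

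At position $i$ the $z$ letters must then match in pairs, which has probability at most $\min\{1,(z/M_i)^{z/2}\}$. Positions are independent. The probability that a cover exists is thus at most
$$\sum_{z=2,4,\dots}T^{z-1}\Pi^{-z/2}\le\frac1T.$$

Condition on the seed and on inputs with no cover. Then $\mathbb E[\chi\prod_{e\in E}\chi_e]=0$ for every set $E$ of at most $D$ earlier episodes, including the empty set. So $\chi$ is independent of any $D$ earlier signs, and hence of any $D$ observed residuals. This gives $\mathbb E[\chi\,\widehat q_{t,\alpha_l}]=0$.

The two possible values of $q^\star_{t,\alpha_l}$ lie on opposite sides of $\alpha_l$, each at distance at least $\frac23\gamma\Psi(\alpha_l)$. By Cauchy–Schwarz,
$$\mathbb E(\widehat q_{t,\alpha_l}-q^\star_{t,\alpha_l})^2\ge\big(\mathbb E[\chi(\widehat q_{t,\alpha_l}-q^\star_{t,\alpha_l})]\big)^2\ge c\gamma^2.$$
Averaging over time gives $\sup_{\mathcal P}\operatorname{RMS}_T\ge cL^nn^{-3/2}$. Finally, $L^n\ge cD^{-1/d}r(T^2)$ and $n\le C\log T$. ∎

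**Proof of Proposition 3.4.** Pad the state with zeros to dimension $m$. By the Kolmogorov–Tikhomirov bound for Lipschitz functions, the pairs $(f,g_\tau)$ have a uniform $\delta$-net $\mathcal N$ with $\log|\mathcal N|\le C\delta^{-(m+d)}$. Run every member from the state $0$. By contraction, the member closest to the truth has quantile error at most $L^t+C\delta$ at time $t$.

For convex losses in $[0,1]$, the exponentially weighted average forecaster has regret at most $\sqrt{T\log|\mathcal N|/2}$ [28, Theorem 2.2]. Lemma A.1 gives
$$\operatorname{RMS}_T^2\le C\Big(\frac1T+\delta^2+\sqrt{\delta^{-(m+d)}/T}\Big).$$
Take $\delta=T^{-1/(m+d+4)}$. ∎

### A.6 Identified States

**Proof of Theorem 3.5, upper bound.** Put $\delta=T^{-1/(p+4)}$, $\mathbf g=(g_\tau)_{\tau\in\mathcal T}$ and $E_t=\|\widehat{\mathbf q}_t-\mathbf g(H_t)\|$.

For a cube with center $(\mathbf y,v_1,\dots,v_\ell)$, choose $\bar h$ minimizing $\|\mathbf g(h)-\mathbf y\|$. Define the comparator of the cube by running $f$ from $\bar h$ through $v_1,\dots,v_\ell$ and applying $\mathbf g$. This comparator is deterministic.

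If the cube is visited at time $t$, then $\|\mathbf y-\mathbf g(H_{t-\ell})\|\le E_{t-\ell}+\delta$. The choice of $\bar h$ and Assumption 3 give $\|\bar h-H_{t-\ell}\|\le2\Gamma(E_{t-\ell}+\delta)$. The comparator $Q_{t,\tau}$ used at time $t$ therefore satisfies
$$|Q_{t,\tau}-q^\star_{t,\tau}|\le2\Gamma L^\ell E_{t-\ell}+C\delta.$$

For 1-Lipschitz convex losses on $[0,1]$, projected subgradient descent with steps $j^{-1/2}$ has regret at most $\frac32\sqrt j$ after $j$ rounds [29]. Summing over cubes bounds the regret at each level by $C\sqrt{\delta^{-p}T}=CT\delta^2$.

Apply Lemma A.1 at the $J$ levels and add the first $\ell$ times:
$$\sum_{t\le T}\mathbb EE_t^2\le\ell+8JB^2\Gamma^2L^{2\ell}\sum_{t\le T}\mathbb EE_t^2+CT\delta^2.$$
By the choice of $\ell$, the coefficient of the sum on the right is at most $1/2$. Hence $\operatorname{RMS}_T\le C\delta$. There are $O(T)$ cubes, and each step takes $O(1)$ operations. ∎

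**Proof of Theorem 3.5, lower bound.** Use $\theta_{\rm id}$ and $n=\lceil\nu(T)\rceil$, so that there are at least $2T$ words. Generate all residuals by (6). Fix the schedule and a decisive time $t\le T$, with current word $(a_1,\dots,a_n)$. Consider two events.

1. No earlier episode ending in $[1,t)$ has the current word. This has probability at least $1/2$.
2. We have $I=0$ for the residuals following steps $1,\dots,n-1$ of the current episode. This has probability at least $1-n\kappa\ge3/4$.

The events are independent of each other and of the tables. Suppose both occur.

Put $z_i=s_i(a_i)$. Condition on the inputs, the seed, all auxiliary variables in (6), and all table entries other than $z_1,\dots,z_n$. The vector $z$ remains uniform on $\{\pm1\}^n$, and (5) becomes a function $S(z)$.

Residuals following idle steps do not depend on $z$. By the second event, neither do the observed residuals of the current episode. In particular, no residual in $(t-w,t]$ depends on $z$.

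The other residuals in the $i$-th summand of (5) follow the times $i-w,\dots,i$. These times meet at most one episode, because idle stretches have length at least $w+1$. An earlier episode depends on $z_j$ only if its $j$-th letter is $a_j$. By the first event, it therefore misses some coordinate of $z$.

Each summand of $S(z)$ thus omits a coordinate, so
$$\sum_{z\in\{\pm1\}^n}S(z)\prod_{i=1}^nz_i=0.$$
If $\widehat\chi=\chi$ held for every $z$, then $S(z)\ge0$ when the product is $+1$ and $S(z)<0$ when it is $-1$. The displayed sum would be strictly positive. Hence $\widehat\chi\ne\chi$ for at least one $z$, and
$$\mathbb P(\widehat\chi\ne\chi)\ge\tfrac38\,2^{-n}.$$
Summing (4) over decisive times gives
$$\sup_{\mathcal P_{\rm id}}\operatorname{Err}_T\ge\frac{c\,(L/2)^n}{n(n+w+2)}\ge\frac{\exp(-C\sqrt{\log T})}{w+1}.\qquad∎$$
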